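# Near-Optimal Approximation Algorithms for Observer-Aware MDPs with Arbitrary Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give error bounds for grid-based planning in Observer-Aware Markov Decision Processes (OAMDPs) that hold for every discount factor and every Bayesian observer. The existing bound, for grid-based value iteration (Grid-VI), requires a Lipschitz value function. We show that without this assumption Grid-VI can converge at an arbitrarily slow polynomial rate. Our algorithm, Tempered Grid-VI, places the same grid on a power of the observer's belief. Suppose there are $n$ types, the effective horizon is $H$, log-likelihood ratios are at most $\Lambda$, and rewards are $L$-Lipschitz. With a large number $N$ of grid points, the value error at the initial belief and the loss of the resulting policy are both $O(L\Lambda H^{5/2}N^{-1/(n-1)}\sqrt{\log n})$. We prove that, in the worst case, no controller with $N$ memory states improves on this loss by more than a factor $O(\sqrt{\log n})$. We also obtain bounds that are uniform over beliefs when likelihoods are positive, and bounds for undiscounted problems.

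## 1 INTRODUCTION

An agent that works near people is watched, and its actions are read as evidence of what it wants. A warehouse robot that moves to the left side of an aisle well before a junction tells a nearby worker which way it will turn. A patrol robot may instead prefer a route that gives nothing away. Legible behavior [Dragan and Srinivasa, 2013] and deceptive behavior [Masters and Sardina, 2017] both require planning over what someone else will infer.

Observer-Aware Markov Decision Processes (OAMDPs) [Miura and Zilberstein, 2021] formalize such problems. An observer holds a belief over the agent's possible types and revises it after each transition. The agent's reward is a function of that belief.

Exact planning in OAMDPs is PSPACE-hard [Miura and Zilberstein, 2021]. Miura, Buffet, and Zilberstein [2024] introduced Grid-VI, which interpolates values on a regular belief grid of resolution $K$. They proved an $O(1/K)$ error bound for Lipschitz value functions. Their sufficient condition for this regularity is $\gamma L_p<1$, where $\gamma$ is the discount factor and $L_p$ is the Lipschitz constant of the belief update. This condition confines the observer to very weak evidence. At $\gamma=0.95$, it fails as soon as one transition is 6% more likely under one type than under another. They give no error bound for undiscounted problems. To our knowledge, theirs is still the best discretization bound for OAMDPs.

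In this paper, we remove the condition and determine the best achievable rate. We first show that the difficulty lies in the algorithm: Grid-VI can need $K=\Omega(\varepsilon^{-13})$ to reach uniform error $\varepsilon$ on a problem with one state and two types (Proposition 1). We then propose Tempered Grid-VI, which has error $O(1/K)$ for every discount factor, with no assumption on the value function (Proposition 2). Where the earlier condition holds, the new bound also improves the dependence on the horizon from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$. The analysis bounds the loss of an explicit finite-state controller, covers entropy rewards and zero likelihoods, and extends to undiscounted problems (Proposition 3). Finally, we prove a lower bound for all finite-state controllers (Proposition 4). For large memory sizes, it matches the upper bound in all parameters at once, up to a factor $O(\sqrt{\log n})$ in the number of types (Corollary 1).

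## 2 BACKGROUNDS AND NOTATIONS

Products, quotients, powers, and exponentials of vectors are taken coordinatewise. For a nonzero vector $w\ge0$, we write $[w]=w/\|w\|_1$.

### 2.1 OBSERVER-AWARE MDPS

**Definition.** An OAMDP $\langle S,A,T,\gamma,d_0,\Theta,b_0,\tau,R\rangle$ has the following components.

- $S$ and $A$ are finite state and action sets, $T(s,a,s')$ is the transition probability, and $d_0$ is the law of the initial state.
- $\gamma\in(0,1)$ is the discount factor. We call $H=1/(1-\gamma)$ the effective horizon.
- $\Theta=\{1,\dots,n\}$, with $n\ge2$, is the set of types. The simplex over $\Theta$ is $\Delta$, and $u\in\Delta$ is the uniform belief.
- $b_0\in\Delta$ is the observer's prior. It has full support, since types of prior probability zero can be deleted.
- $\tau^{s,a,s'}(\theta)$ is the probability that the observer assigns to $(a,s')$, given $s$ and $\theta$.
- $R(s,a,b)$ is the reward.

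After a transition with likelihood vector $\ell=\tau^{s,a,s'}$, the belief moves from $b$ to $F_\ell(b)=[\ell b]$. If $\ell b=0$, Bayes' rule is undefined, and we set $F_\ell(b)=b$. The optimal value $V^*(s,b)$ is the supremum of $\mathbb E\sum_{t\ge0}\gamma^tR(S_t,A_t,B_t)$ over randomized history-dependent policies started at $(s,b)$. The *loss* of a policy is the optimal value minus its own.

Call a transition *feasible* if $T(s,a,s')>0$. We measure the strength of a single observation by

$$\Lambda=\max\ \ln\frac{\tau^{s,a,s'}(\theta)}{\tau^{s,a,s'}(\theta')},\tag{1}$$

where the maximum is over feasible transitions and pairs of types with nonzero likelihoods. An OAMDP is *positive* if every feasible transition has nonzero likelihood under every type. This is the case for an observer who knows $T$ and uses a Boltzmann action model.

### 2.2 OASSPS

An observer-aware stochastic shortest path problem (OASSP) [Lepers et al., 2024, Miura et al., 2024] has costs $C(s,a,b)$ in place of rewards and a set of absorbing, cost-free goal states. There is no discounting, and $V^*$ denotes the least expected total cost. A policy is *proper* if it reaches a goal almost surely from every state.

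### 2.3 GRID-BASED VALUE ITERATION

The regular grid $P_K=\Delta\cap\frac1K\mathbb Z^n$ has $\binom{K+n-1}{n-1}$ points. The Freudenthal triangulation [Freudenthal, 1942, Lovejoy, 1991] writes each $q\in\Delta$ as a convex combination $\sum_g\lambda_g(q)g$ of the corners of a subsimplex containing it. The weights can be found in $O(n\log n)$ time.

Let $\mathrm{Rd}(q)$ be the random grid point that equals $g$ with probability $\lambda_g(q)$. We use two facts about it.

- **G1** $\mathbb E\,\mathrm{Rd}(q)=q$.
- **G2** For fixed $q$, each coordinate of $\mathrm{Rd}(q)$ ranges over an interval of length at most $1/K$.

For G2, note that in the coordinates $x(i)=K\sum_{j\ge i}q(j)$, two corners of a subsimplex differ, up to sign, by a vector in $\{0,1\}^n$.

Grid-VI solves the finite MDP in which each belief update is followed by $\mathrm{Rd}$. Interpolating its solution gives a function $V_K^*$ on $S\times\Delta$.

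**Theorem 1** (Miura et al. [2024], Propositions 2 and 5). *If $V^*$ is $L_{V^*}$-Lipschitz in the belief for $\|\cdot\|_\infty$, then $\|V^*-V_K^*\|_\infty\le L_{V^*}H/K$. In particular, if rewards are $L_r$-Lipschitz, belief updates are $L_p$-Lipschitz, and $\gamma L_p<1$, then*

$$\|V^*-V_K^*\|_\infty\le\frac{L_r}{(1-\gamma)(1-\gamma L_p)K}.\tag{2}$$

### 2.4 FINITE-STATE CONTROLLERS

An *$N$-node controller* is a policy whose memory, called its node, takes at most $N$ values. The initial node may depend on the initial state and belief. Each action is drawn as a function of the time, the domain state, and the node. The next node is drawn as a function of the time, the current node, and the transition $(s,a,s')$. All draws use fresh randomness. The controller may be designed with full knowledge of the OAMDP and unlimited computation.

## 3 PROPERTIES OF OAMDPS

This section explains why regular grids fail and introduces the coordinates used by our algorithm.

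### 3.1 SLOW CONVERGENCE OF REGULAR GRIDS

A type that the observer has almost ruled out can regain probability by a factor close to $e^\Lambda$ at each step. A regular grid does not resolve probabilities below $1/K$, although they can become large within about $(\ln K)/\Lambda$ steps.

**Proposition 1.** *(a) In every positive OAMDP, $L_p\ge e^\Lambda$. Hence $\gamma L_p<1$ implies $\Lambda<\ln(1/\gamma)$.*

*(b) For all $\gamma\in(0,1)$ and $\Lambda>0$, there is a positive OAMDP with one state, two actions, two types, and reward $b(1)$ such that, for every $K$,*

$$\|V^*-V_K^*\|_\infty\ge\frac{\gamma}{24}(K+1)^{-\ln(1/\gamma)/\Lambda}.\tag{3}$$

*Proof.* See Appendix A.1. □

For $\gamma=0.95$ and likelihood ratio $e^\Lambda=2$, the right-hand side decays roughly as $K^{-0.074}$.

### 3.2 HELLINGER-LIPSCHITZ REWARDS

Let $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$, and let $D(b,b')=\|\sqrt b-\sqrt{b'}\|_2$ be the Hellinger distance. These satisfy the standard inequalities

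$$\|b-b'\|_\infty\le\mathrm{TV}(b,b')\le D(b,b')\le\sqrt2.\tag{4}$$

**Definition.** A reward is *$L$-regular* if $|R(s,a,b)-R(s,a,b')|\le L\,D(b,b')$ for all $s,a,b,b'$. The same definition applies to costs.

This is our only continuity assumption. By Equation 4, any reward covered by Equation 2 is $L_r$-regular. The definition also admits two rewards from the literature that are not Lipschitz in any norm on beliefs. They are the entropy used for obfuscation by Miura et al. [2024] and the legibility reward of Lepers et al. [2025].

**Lemma 1.** *The entropy of $b$ is $(3\ln n+7)$-regular. For a vertex $b^*$ of $\Delta$, the function $\sqrt{\|b-b^*\|_2}$ is $2^{1/4}$-regular.*

*Proof.* See Appendix A.1. □

### 3.3 TEMPERED BELIEFS

Fix a *temperature* $\alpha>0$ and an *anchor* $\nu\in\Delta$ of full support. For nonzero $w\ge0$, define

$$\Phi(w)=[\nu w^\alpha].\tag{5}$$

The restriction of $\Phi$ to $\Delta$ is a bijection onto $\Delta$, with inverse $\Phi^{-1}(b)=[(b/\nu)^{1/\alpha}]$. We call $\Phi^{-1}(b)$ the *tempered belief*. It follows Bayes' rule with every log-likelihood ratio divided by $\alpha$.

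**Lemma 2.** *For every $\ell\ge0$ and $q\in\Delta$, we have $\Phi(F_{\ell^{1/\alpha}}(q))=F_\ell(\Phi(q))$.*

*Proof.* If $\ell$ and $q$ have disjoint supports, both sides equal $\Phi(q)$. Otherwise both equal $[\nu\ell q^\alpha]$. □

A high temperature therefore makes any observer look like one who receives weak evidence. The price is that $\Phi$ magnifies errors, but only in proportion to $\alpha$.

**Lemma 3.** *Let $q\in\Delta$, $w\ge0$, and $0\le\eta\le3/4$. Suppose that either*

1. *$\nu=u$, $\alpha\ge2$, and $n\|w-q\|_\infty\le\eta$; or*
2. *$|w(i)-q(i)|\le\eta\,q(i)$ for all $i$.*

*Then $w\ne0$ and $D(\Phi(w),\Phi(q))\le\alpha\eta$.*

*Proof.* See Appendix A.1. □

## 4 APPROXIMATION ALGORITHMS

We now discretize the tempered belief, first for discounted problems and then for OASSPs.

### 4.1 TEMPERED GRID-BASED VALUE ITERATION FOR OAMDPS

Let $\mathcal M_{K,\alpha}$ be the following MDP on $S\times P_K$. Taking action $a$ at $(s,g)$ earns $R(s,a,\Phi(g))$. The next domain state $s'$ is drawn from $T(s,a,\cdot)$. The next grid point is $\mathrm{Rd}(g^{s,a,s'})$, where $g^{s,a,s'}=F_{(\tau^{s,a,s'})^{1/\alpha}}(g)$.

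*Tempered Grid-VI* is value iteration on this MDP:

$$\hat V(s,g)\leftarrow\max_a\Big\{R(s,a,\Phi(g))+\gamma\sum_{s'}T(s,a,s')\sum_{g'}\lambda_{g'}(g^{s,a,s'})\hat V(s',g')\Big\}.\tag{6}$$

A sweep has the same order of cost as a sweep of Grid-VI, which is the special case $\alpha=1$, $\nu=u$. The iteration converges to the optimal value $\hat V^*$ of $\mathcal M_{K,\alpha}$, and our estimate of $V^*$ is

$$V_{K,\alpha}(s,b)=\sum_g\lambda_g(\Phi^{-1}(b))\,\hat V^*(s,g).\tag{7}$$

An optimal stationary policy $\hat\pi$ of $\mathcal M_{K,\alpha}$ defines a $|P_K|$-node controller for the original problem, shown in Algorithm 1. It does not track the observer's exact belief.

**Algorithm 1** Tempered controller, started at $(s,b)$

1. Draw $g\leftarrow\mathrm{Rd}(\Phi^{-1}(b))$.
2. Take the action $a=\hat\pi(s,g)$ and observe $s'$.
3. Draw $g\leftarrow\mathrm{Rd}(g^{s,a,s'})$, set $s\leftarrow s'$, and return to step 2.

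#### Theoretical Guarantees

We analyze two settings.

- **Uniform setting.** The problem is positive, $\nu=u$, and $\alpha\ge2$. The starting belief is arbitrary.
- **Anchored setting.** Likelihoods may vanish, $\nu=b_0$, and $\alpha>0$. The starting belief is $b_0$.

Run the exact belief $B_t$ and the grid point $G_t$ of Algorithm 1 along the same domain trajectory. A *joint policy* may choose $A_t$ using the entire past, including $G_0,\dots,G_t$. Define

$$D_t=D(B_t,\Phi(G_t)),\qquad\rho=e^{\Lambda/\alpha},\qquad\sigma_t=\frac nK\sqrt{\frac{(t+1)\ln(6n)}2}.\tag{8}$$

The key step is that rounding errors largely cancel, even if the policy reacts to them.

**Lemma 4.** *The following hold under every joint policy.*

*(a) In either setting, if $\alpha\ge2$, then $(\mathbb ED_t^2)^{1/2}\le\alpha\rho^{2t}\sigma_t$.*

*(b) In the anchored setting, $\mathbb ED_t\le\rho^{2t}(\alpha\sigma_t+3\sigma_t^2)$ for every $\alpha>0$.*

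*Proof.* See Appendix A.2. □

The difference between the rounded and exact beliefs is not a martingale in general, because Bayes' rule is nonlinear. The proof obtains an exact martingale by undoing the normalizations and dividing out the accumulated likelihoods. Our main result follows by choosing $\alpha$ so that discounting outweighs $\rho^{2t}$.

**Proposition 2.** *Consider an OAMDP with an $L$-regular reward and any $\gamma\in(0,1)$. Let $K\ge1$ and $\alpha\ge4\Lambda/\ln(1/\gamma)$, and put*

$$\varepsilon_K=\frac{2L\alpha\,n\sqrt{\ln(6n)}\,H^{3/2}}{K}.\tag{9}$$

*(a) In the uniform setting, $\|V^*-V_{K,\alpha}\|_\infty\le\varepsilon_K$.*

*(b) In the anchored setting, for every $s$,*

$$|V^*(s,b_0)-V_{K,\alpha}(s,b_0)|\le\varepsilon_K+\frac{6Ln^2\ln(6n)H^2}{K^2}.\tag{10}$$

*The second term can be omitted if $\alpha\ge2$.*

*In each case, the loss of Algorithm 1 is at most twice the stated bound.*

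*Proof.* Fix the starting pair $(s,b)$. For a joint policy $\pi$, let

$$J(\pi)=\mathbb E\sum_t\gamma^tR(S_t,A_t,B_t),\qquad\hat J(\pi)=\mathbb E\sum_t\gamma^tR(S_t,A_t,\Phi(G_t)).$$

Domain transitions depend on neither $B_t$ nor $G_t$. In the original problem, the roundings are thus only private randomization, and $\sup_\pi J(\pi)=V^*(s,b)$. Joint policies are also exactly the history-dependent policies of $\mathcal M_{K,\alpha}$, since $B_t$ is a function of the history. Hence $\sup_\pi\hat J(\pi)=\hat J(\hat\pi)=V_{K,\alpha}(s,b)$.

Let $E=\sup_\pi|J(\pi)-\hat J(\pi)|$. The value error is at most $E$, and $J(\hat\pi)\ge\hat J(\hat\pi)-E\ge V^*(s,b)-2E$. By regularity, $E\le L\sup_\pi\sum_t\gamma^t\,\mathbb ED_t$.

The condition on $\alpha$ gives $x:=\gamma\rho^2\le\sqrt\gamma$, so $1/(1-x)\le2H$. We have $\sum_tx^t(t+1)=(1-x)^{-2}$, and Cauchy–Schwarz gives

$$\sum_{t\ge0}x^t\sqrt{t+1}\le(1-x)^{-3/2}.\tag{11}$$

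Therefore $L\alpha\sum_tx^t\sigma_t\le\varepsilon_K$ and $3L\sum_tx^t\sigma_t^2\le6Ln^2\ln(6n)H^2/K^2$. Lemma 4 now yields all the claims. □

Since $1/\ln(1/\gamma)\le H$, the temperature $\alpha=\max\{2,4\Lambda H\}$ is always admissible. With this choice, loss $\varepsilon$ is guaranteed at a resolution

$$K=O\Big(1+\frac{L(1+\Lambda H)H^{3/2}n\sqrt{\log n}}{\varepsilon}\Big).$$

For rational likelihoods, $\Lambda$ is at most their bit length. For any fixed number of types, we therefore obtain an approximation scheme that is polynomial in the model size, $H$, and $L/\varepsilon$, and logarithmic in the reward range divided by $\varepsilon$. Here arithmetic operations, powers, and reward evaluations have unit cost.

**Relationship to the Bound for Grid-VI** Suppose a positive OAMDP satisfies $\gamma L_p<1$. By Proposition 1(a), the temperature $\alpha=4$ is admissible, and Proposition 2(a) gives uniform error at most $8L_rn\sqrt{\ln(6n)}H^{3/2}/K$. The right-hand side of Equation 2 is at least $L_rH^2/K$, and it diverges as $\gamma L_p\to1$. For fixed $n$, the new bound thus gains a factor of order at least $\sqrt H$. Because of its factor in $n$, it need not be smaller for short horizons. When $\gamma L_p\ge1$, Equation 2 does not apply. On the example following Proposition 1, tempering improves the uniform error from at least order $K^{-0.075}$ to $O(1/K)$ with the same number of grid points.

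### 4.2 TEMPERED GRIDS FOR OASSPS

For an OASSP, define $\mathcal M_{K,\alpha}$ in the same way, with costs $C(s,a,\Phi(g))$ and no discounting. We make two assumptions.

- **A1** There is a proper policy that depends only on the domain state. Let $H_d\ge1$ bound its expected time to reach a goal from every state.
- **A2** The cost is $L$-regular, and $0<c_{\min}\le C\le c_{\max}$ outside the goal states.

Under A1–2, $\mathcal M_{K,\alpha}$ is a finite shortest path problem with positive costs and a proper policy. As in Miura et al. [2024], it can be solved by value iteration or by Real-Time Dynamic Programming [Barto et al., 1995]. The next result relates its solution to the original problem.

**Proposition 3.** *Assume A1–2. Let $\bar H=H_dc_{\max}/c_{\min}$ and $\alpha\ge\max\{2,24\Lambda\bar H\}$. Then, for every $s$,*

$$|V^*(s,b)-V_{K,\alpha}(s,b)|\le\frac{55L\alpha\,n\sqrt{\ln(6n)}\,\bar H^{3/2}}K.\tag{12}$$

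*This holds for all $b$ in the uniform setting and for $b=b_0$ in the anchored setting. The expected cost of Algorithm 1 exceeds $V^*(s,b)$ by at most twice this bound.*

*Proof.* See Appendix A.3. □

## 5 LOWER BOUND

A different grid, a different rounding rule, or a memory that does not represent beliefs at all might conceivably do much better. We show that none of them does in the worst case.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\gamma\in[1/2,1)$, $\Lambda>0$, $L>0$, and $N\ge1$, there is a positive OAMDP with these parameters in which every $N$-node controller has loss at least*

$$c\,LH\min\Big\{\frac1n,\ \Lambda,\ \frac{\Lambda H^{3/2}}{N^{1/(n-1)}}\Big\}.\tag{13}$$

*Its prior is uniform. Its reward depends only on the belief and is $L$-Lipschitz for $\mathrm{TV}$, hence $L$-regular.*

*Proof.* See Appendix A.4. □

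In the construction, random events first spread the log-belief over a region of width about $\Lambda H$ and then perturb it about $H$ more times. The agent is rewarded for steering the belief back to the uniform one. A controller with $N$ nodes can resolve the region only to a scale of about $\Lambda HN^{-1/(n-1)}$. It loses track of about that much of each perturbation. These errors are conditionally independent, so their sum is larger by a factor $\sqrt H$.

Fix $n$, $\gamma\ge1/2$, $\Lambda>0$, and $L$. Consider all OAMDPs with $n$ types, discount factor $\gamma$, log-likelihood ratios at most $\Lambda$, and $L$-regular rewards. Let $\mathcal E(N)$ be the supremum, over these problems, of the infimal loss of an $N$-node controller.

**Corollary 1.** *If $N^{1/(n-1)}\ge11\max\{H^{3/2},\,n\Lambda H^{3/2},\,\sqrt{\ln(6n)}/\Lambda\}$, then*

$$c\,\frac{L\Lambda H^{5/2}}{N^{1/(n-1)}}\ \le\ \mathcal E(N)\ \le\ 352\sqrt{\ln(6n)}\;\frac{L\Lambda H^{5/2}}{N^{1/(n-1)}}.\tag{14}$$

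*Algorithm 1 achieves the upper bound.*

*Proof.* The assumption makes the third term in Equation 13 the smallest, which gives the lower bound.

For the upper bound, let $d=n-1$ and take the largest $K$ with $|P_K|\le N$. Then $N<\binom{K+n}{d}\le(e(K+n)/d)^d$. Since $N^{1/d}\ge11>4e$ and $n\le2d$, this forces $K\ge n$, and then $n/K\le11N^{-1/d}$. In particular, $K\ge n\sqrt{\ln(6n)}/\Lambda$.

Apply Proposition 2(b) with $\alpha=4\Lambda H$. For this $K$, the second term of Equation 10 is at most $\varepsilon_K$. The loss is therefore at most $4\varepsilon_K=32L\Lambda H^{5/2}\sqrt{\ln(6n)}\,n/K$. □

The lower bound concerns the memory needed to act well, uniformly over domains, and the hard domain grows with $N$. It is not a lower bound on running time or on the accuracy of value estimates. We have not optimized the constants.

## 6 RELATED WORK

The closest work is Miura et al. [2024]. We take from it the belief MDP, the use of Freudenthal interpolation following Lovejoy [1991], and the view of interpolation weights as transition probabilities. Lepers et al. [2025] extend OAMDPs to observers with partial observations and solve them by heuristic search. They store bounds pointwise because values may be discontinuous. Our analysis uses the fact that types are static, so it does not cover their dynamic hidden variables.

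Discretization rates for general continuous MDPs rely on regular transition densities [Chow and Tsitsiklis, 1991] or on conditions analogous to $\gamma L_p<1$ [Saldi et al., 2015]. For nonexpansive dynamics, Belomestny [2026] determines the query complexity of estimating one value, up to constants in the exponent. Informative Bayesian updates are expansive on the simplex, by Proposition 1(a).

Fehr et al. [2018] prove finite-horizon Lipschitz continuity for partially observable MDPs (POMDPs) with belief-dependent rewards. Bordais and Raskin [2026] approximate values in MDPs with a static hidden environment, and Kutay et al. [2026] study the limits of finite-memory control in POMDPs. In these models the belief is the agent's own and determines the law of the next observation. An OAMDP agent can instead choose to produce evidence that the observer considers very unlikely.

Several of our tools have precedents elsewhere. Quantizing after a nonlinear change of scale is the classical idea of companding [Bennett, 1948]. Square-root accumulation of unbiased errors appears in the analysis of transport schemes [Delarue and Lagoutière, 2011] and of stochastic rounding [Croci and Giles, 2020]. Passing to unnormalized weights to obtain a martingale is standard for particle filters [Del Moral, 2004]. Memory lower bounds for tracking sums are studied in the streaming literature [Braverman et al., 2020, Aden-Ali et al., 2024]. From that literature we borrow the observation that independent inputs remain independent given the sequence of memory states.

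## 7 CONCLUSION

Placing a regular grid on the tempered belief gives first-order convergence for OAMDPs with any discount factor, assuming only that rewards are Lipschitz in the Hellinger distance (Proposition 2). The untempered grid does not have this property (Proposition 1). The same construction gives value and policy guarantees for OASSPs (Proposition 3). In the discounted case, the resulting controller attains the optimal worst-case trade-off between memory and loss for large memory sizes, up to a factor $O(\sqrt{\log n})$ (Proposition 4 and Corollary 1). Whether that factor can be removed remains open. Our results are theoretical, and we have not evaluated the algorithm experimentally.

## A PROOFS

We use three classical inequalities in the following forms.

- **Azuma–Hoeffding.** Suppose the $j$th term of a sum has mean zero and ranges over an interval of length at most $c_j$, conditionally on the past. Then the sum exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/\sum_jc_j^2)$.
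- **Khintchine.** For independent uniform signs $\epsilon_t$ and real $a_t$, we have $\mathbb E|\sum_t\epsilon_ta_t|\ge(\sum_ta_t^2/3)^{1/2}$.
- **Paley–Zygmund.** If $\Xi\ge0$ and $0<\mathbb E\Xi^2<\infty$, then $\Pr(\Xi\ge\frac12\mathbb E\Xi)\ge(\mathbb E\Xi)^2/(4\,\mathbb E\Xi^2)$.

### A.1 PROOFS FOR SECTION 3

*Proof of Proposition 1.* (a) Choose a feasible transition with likelihood vector $\ell$ and distinct types $i,j$ such that $\ell(i)/\ell(j)=e^\Lambda$. Let $b$ be the point mass at $j$, and let $b'$ put mass $x$ on $i$ and $1-x$ on $j$. As $x\to0$,

$$\frac{\|F_\ell(b')-F_\ell(b)\|_\infty}{\|b'-b\|_\infty}=\frac{\ell(i)}{x\ell(i)+(1-x)\ell(j)}\longrightarrow e^\Lambda.$$

(b) Let $A=\Theta=\{1,2\}$ and $\kappa=e^\Lambda$. The observer expects type $\theta$ to take action $\theta$ with probability $\kappa/(1+\kappa)$. Always taking action 1 maximizes $B_t(1)$ at every time. Writing $x=b(1)$, we get

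$$V^*(x)=\sum_{t\ge0}\gamma^tf_t(x),\qquad f_t(x)=\frac{\kappa^tx}{1+(\kappa^t-1)x}.$$

The function $V_K^*$ is affine on $[0,1/K]$, so

$$4\|V^*-V_K^*\|_\infty\ge\sum_t\gamma^t\Big(2f_t\big(\tfrac1{2K}\big)-f_t(0)-f_t\big(\tfrac1K\big)\Big).$$

Each $f_t$ is concave, so all terms are nonnegative. Take $t=\lceil\ln(K+1)/\Lambda\rceil$ and $y=(\kappa^t-1)/K\ge1$. For this $t$, the expression in parentheses equals

$$\frac{\kappa^t}K\cdot\frac y{(2+y)(1+y)}\ \ge\ \frac{y^2}{(2+y)(1+y)}\ \ge\ \frac16.$$

Finally, $\gamma^t\ge\gamma(K+1)^{-\ln(1/\gamma)/\Lambda}$. □

*Proof of Lemma 1.* Put $y=\sqrt b$. The entropy $-\sum_iy_i^2\ln y_i^2$ is continuously differentiable on the convex set $\{y\ge0:\|y\|_2\le1\}$. With $x_i=y_i^2$, its gradient has Euclidean norm at most $2+2(\sum_ix_i\ln^2x_i)^{1/2}$.

Terms with $x_i\ge e^{-2}/n$ contribute at most $(\ln n+2)^2$ to this sum. The remaining terms contribute at most $e^{-2}(\ln n+2)^2$, because $x\ln^2x$ increases on $[0,e^{-2}]$. The gradient norm is therefore at most $3\ln n+7$.

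For the second claim, let $y'$ be $y$ with the coordinate of the vertex $b^*$ deleted. Then $\sqrt{\|b-b^*\|_2}=(\|y'\|_2^4+\|y'\|_4^4)^{1/4}$. This is a seminorm of $y$ bounded by $2^{1/4}\|y\|_2$. □

*Proof of Lemma 3.* Let $v=w-q$ and $w_x=q+xv$ for $x\in[0,1]$. In both cases $w_x\ge0$ and $\|w_x\|_1\ge1-x\eta>0$. In case 2, coordinates outside the support of $q$ are identically zero and we discard them. The other coordinates remain positive.

We have $\sqrt{\Phi(w_x)}=y_x/\|y_x\|_2$, where $y_x=\sqrt\nu\,w_x^{\alpha/2}$. This curve is continuously differentiable; in case 1 this uses $\alpha\ge2$. With the convention $0^0=1$, its speed is at most

$$\frac{\|\dot y_x\|_2}{\|y_x\|_2}=\frac\alpha2\left(\frac{\sum_i\nu(i)\,w_x(i)^{\alpha-2}\,v(i)^2}{\sum_i\nu(i)\,w_x(i)^\alpha}\right)^{1/2}.$$

In case 1, Chebyshev's sum inequality and Cauchy–Schwarz give

$$\sum_iw_x(i)^\alpha\ge\frac1n\sum_iw_x(i)^{\alpha-2}\sum_iw_x(i)^2\ge\frac{\|w_x\|_1^2}{n^2}\sum_iw_x(i)^{\alpha-2}.$$

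The speed is thus at most $\frac\alpha2\cdot\frac{\eta}{1-x\eta}$. In case 2, the same bound follows from $|v(i)|\le\eta\,w_x(i)/(1-x\eta)$.

Integrating over $x$ gives $D(\Phi(w),\Phi(q))\le\frac\alpha2\ln\frac1{1-\eta}$. By convexity and $\ln4\le3/2$, we have $\ln\frac1{1-\eta}\le2\eta$ on $[0,3/4]$. □

### A.2 PROOF OF LEMMA 4

Let $Q_t=\Phi^{-1}(B_t)$, and let $\tau_t$ be the likelihood vector of the transition from time $t-1$ to time $t$. If $\tau_tQ_{t-1}\neq0$, let $\ell_t$ be $\tau_t^{1/\alpha}$ rescaled so that its smallest nonzero entry is 1. Otherwise let $\ell_t$ be the all-ones vector. In both cases, the nonzero entries of $\ell_t$ lie in $[1,\rho]$.

Put $\Pi_t=\ell_1\cdots\ell_t$, with $\Pi_0$ the all-ones vector. By Lemma 2,

$$Q_t=[\ell_tQ_{t-1}]=[\Pi_tQ_0].$$

**Unnormalized grid points.** Define

$$W_0=G_0,\qquad W_t=\|\ell_tW_{t-1}\|_1\,G_t.$$

Thus $W_t$ is a nonnegative multiple of $G_t$, and $\|W_t\|_1\le\rho^t$. Let $\mathcal F_t$ contain everything that happens before $G_t$ is drawn, including the transition into $S_t$. We claim that

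$$\mathbb E[W_t\mid\mathcal F_t]=\ell_tW_{t-1}\quad(t\ge1),\qquad\operatorname{supp}W_t\subseteq\operatorname{supp}Q_t\quad(t\ge0).\tag{15}$$

The inclusion holds at $t=0$ by G1 and nonnegativity. Assume it holds at $t-1$. There are three cases for the identity at time $t$.

- If $\ell_tW_{t-1}=0$, then $W_t=0$ and the identity is immediate.
- If $\ell_tW_{t-1}\ne0$ and $\tau_tQ_{t-1}\ne0$, then $G_t=\mathrm{Rd}([\ell_tW_{t-1}])$, and G1 applies.
- If $\ell_tW_{t-1}\ne0$ and $\tau_tQ_{t-1}=0$, the inclusion gives $\tau_tG_{t-1}=0$. Then $G_t=\mathrm{Rd}(G_{t-1})=\mathrm{Rd}([\ell_tW_{t-1}])$, and G1 applies again.

Since $W_t\ge0$, the identity implies $\operatorname{supp}W_t\subseteq\operatorname{supp}(\ell_tW_{t-1})\subseteq\operatorname{supp}Q_t$ almost surely. This proves Equation 15.

**The martingale.** Let $\xi_0=W_0-Q_0$ and $\xi_j=W_j-\ell_jW_{j-1}$ for $j\ge1$. Define

$$U_t(i)=\sum_{0\le j\le t:\ \Pi_j(i)>0}\frac{\xi_j(i)}{\Pi_j(i)}.$$

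Then

$$W_t=\Pi_t(Q_0+U_t).\tag{16}$$

Indeed, if $\Pi_t(i)>0$ the sum telescopes, and if $\Pi_t(i)=0$ both sides vanish by Equation 15.

The vector $\Pi_j$ is $\mathcal F_j$-measurable, and its nonzero entries are at least 1. Given $\mathcal F_j$, the $j$th term of $U_t(i)$ therefore has mean zero. By G2, it ranges over an interval of length at most $\rho^j/K$.

Put $v=(t+1)\rho^{2t}/K^2$. Azuma–Hoeffding and a union bound give $\Pr(\|U_t\|_\infty^2>y)\le\min\{1,2ne^{-2y/v}\}$. Integrating over $y$ gives $\mathbb E\|U_t\|_\infty^2\le\frac v2(1+\ln(2n))\le\frac v2\ln(6n)$. Equivalently,

$$\mathbb E\big(n\|U_t\|_\infty\big)^2\le\rho^{2t}\sigma_t^2.\tag{17}$$

**Returning to beliefs.** Let $w=W_t/\|\Pi_tQ_0\|_1$. By Equation 16,

$$w-Q_t=\frac{\Pi_tU_t}{\|\Pi_tQ_0\|_1}.$$

In the uniform setting, all entries of $\Pi_t$ lie in $[1,\rho^t]$. Hence $n\|w-Q_t\|_\infty\le\eta$ with $\eta=\rho^tn\|U_t\|_\infty$.

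In the anchored setting, $Q_0=u$, so $w-Q_t=nU_tQ_t$. Hence $|w-Q_t|\le\eta Q_t$ with $\eta=n\|U_t\|_\infty$.

If $\eta\le3/4$, Lemma 3 shows that $w\ne0$, so $\Phi(w)=\Phi(G_t)$, and that $D_t\le\alpha\eta$. If $\eta>3/4$, then $D_t\le\sqrt2\le\min\{2\eta,3\eta^2\}$. Consequently $D_t\le\alpha\eta$ whenever $\alpha\ge2$, and $D_t\le\alpha\eta+3\eta^2$ for every $\alpha>0$. Both claims now follow from Equation 17 and $\rho\ge1$. □

### A.3 PROOF OF PROPOSITION 3

Fix the starting pair $(s,b)$. The reachable part of the belief problem is countable, has finite action sets, and has nonnegative costs. Such a problem has an optimal stationary policy [Strauch, 1966], which we call $\pi^*$. We regard both $\pi^*$ and $\hat\pi$ as joint policies. Define $J$ and $\hat J$ as in Proposition 2, using undiscounted costs.

The policy in A1 can be used in either model. The optimal costs of both models are therefore at most $c_{\max}H_d$ from every state. By A2, each of $\pi^*$ and $\hat\pi$ reaches a goal in expected time at most $\bar H$ from every state of its own Markov chain.

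Let $\zeta$ be the time at which a goal is reached, and let $k=\lfloor3\bar H\rfloor$. Markov's inequality gives $\Pr(\zeta>k)\le\bar H/(k+1)\le1/3$ from every such state. By the Markov property, under either policy,

$$\Pr(\zeta>t)\le3^{-\lfloor t/k\rfloor}\le e^{1-t/(3\bar H)}.$$

The choice of $\alpha$ gives $\rho^2\le e^{1/(12\bar H)}$. For $\pi\in\{\pi^*,\hat\pi\}$, Cauchy–Schwarz and Lemma 4(a) yield

$$|J(\pi)-\hat J(\pi)|\le L\sum_t\Pr(\zeta>t)^{1/2}(\mathbb ED_t^2)^{1/2}\le L\alpha\sqrt e\sum_te^{-t/(12\bar H)}\sigma_t.$$

Apply Equation 11 with $x=e^{-1/(12\bar H)}$, for which $1/(1-x)\le1+12\bar H\le13\bar H$. Since $\sqrt{e/2}\cdot13^{3/2}<55$, the last expression is at most the right-hand side of Equation 12. Call that quantity $E$. Then

$$V_{K,\alpha}(s,b)\le\hat J(\pi^*)\le V^*(s,b)+E,\qquad V^*(s,b)\le J(\hat\pi)\le V_{K,\alpha}(s,b)+E.$$

These inequalities give both claims. □

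### A.4 PROOF OF PROPOSITION 4

We first prove two lemmas about random sums. Let $d=n-1$. For $x\in\mathbb R^n$ with coordinate mean $\bar x$, define the seminorm

$$|x|_*=\frac1n\sum_i|x(i)-\bar x|.$$

Let $\delta>0$ be such that $\Lambda/\delta$ is an integer, and let $\mathcal Z=\{0,\delta,\dots,\Lambda-\delta\}^n$.

**Lemma 5.** *If $Z$ is uniform on $\mathcal Z$, $x\in\mathbb R^n$, and $h\ge\delta$, then*

$$\Pr\big(\exists k\in\mathbb Z^n:\ |Z+\Lambda k-x|_*\le h\big)\le(28h/\Lambda)^d.$$

*Proof.* Suppose $y=Z+\Lambda k-x$ satisfies $|y|_*\le h$. A median minimizes the sum of absolute deviations, so some index $j$ has $\sum_{i\ne j}|y(i)-y(j)|\le nh\le2dh$. By subtracting $k(j)$ from every coordinate of $k$, we may assume $k(j)=0$.

Fix $j$ and condition on $Z(j)$. The point $(Z(i)+\Lambda k(i))_{i\ne j}$ of $\delta\mathbb Z^d$ must then lie in a fixed $\ell_1$-ball of radius $2dh$. Cubes of side $\delta$ centered at the lattice points of this ball have disjoint interiors. They lie in an $\ell_1$-ball of radius $5dh/2$, whose volume is $(5dh)^d/d!\le(5eh)^d$. So there are at most $(5eh/\delta)^d$ such points.

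Each point determines $(Z(i))_{i\ne j}$ by reduction modulo $\Lambda$. The conditional probability is therefore at most $(5eh/\Lambda)^d$. Sum over the $n\le2^d$ choices of $j$ and use $10e<28$. □

**Lemma 6.** *Let $Z_0,\dots,Z_m$ be independent and uniform on $\mathcal Z$, and let $X_t=mZ_0+Z_1+\dots+Z_t$. Suppose that $M_0$ is generated from $Z_0$, that $M_t$ is generated from $(M_{t-1},Z_t)$ for $1\le t\le m$, and that a finitely valued vector $Y\in\mathbb R^n$ is generated from $M_m$. Each step may use its own rule and fresh randomness. Suppose each $M_t$ takes at most $N$ values. If*

$$0<\omega\le\min\{\Lambda,\ 10^{-5}\Lambda m^{3/2}N^{-1/d}\}\quad\text{and}\quad\delta\le\min\{\Lambda/m,\ \omega/\sqrt m\},$$

*then $\Pr(|X_m-Y|_*>\omega)>1/100$.*

*Proof.* Assume instead that $\Pr(|X_m-Y|_*>\omega)\le0.01$.

**Step 1: resampling.** The joint probability mass function factors as

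$$p(z_0,\mu_0)\prod_{t=1}^mp_t(z_t,\mu_t\mid\mu_{t-1})\;p(y\mid\mu_m).$$

Given $\mathcal C=(Z_0,M_0,\dots,M_m,Y)$, the vectors $Z_1,\dots,Z_m$ are therefore independent. Moreover, the conditional law of $Z_t$ depends only on $(M_{t-1},M_t)$.

Draw a conditionally independent copy $Z_1',\dots,Z_m'$ given $\mathcal C$, and put $\Gamma_t=Z_t-Z_t'$. The original and resampled totals are each within $\omega$ of $Y$ with probability at least $0.99$. Hence $\Pr(|\sum_t\Gamma_t|_*>2\omega)\le0.02$.

Given $\mathcal C$, the $\Gamma_t$ are independent and symmetric. Multiplying them by fresh independent uniform signs $\epsilon_t$ does not change their joint law. Thus

$$\Pr(\Xi>2\omega)\le0.02,\qquad\text{where }\ \Xi=\Big|\sum_{t=1}^m\epsilon_t\Gamma_t\Big|_*.\tag{18}$$

**Step 2: some increment is recorded accurately.** Let

$$\psi=\frac1n\sum_i\Big(\sum_t\big(\Gamma_t(i)-\bar\Gamma_t\big)^2\Big)^{1/2}.$$

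Conditionally on the $\Gamma_t$, Khintchine's inequality gives $\mathbb E\,\Xi\ge\psi/\sqrt3$, and Minkowski's inequality gives $\mathbb E\,\Xi^2\le\psi^2$. By Paley–Zygmund, $\Xi\ge\psi/(2\sqrt3)$ with conditional probability at least $1/12$. Since $7/(2\sqrt3)>2$, Equation 18 implies $\Pr(\psi>7\omega)\le0.24$.

By Cauchy–Schwarz, $\sum_t|\Gamma_t|_*\le\sqrt m\,\psi$. Put $h=28\omega/\sqrt m$. When $\psi\le7\omega$, at most $m/4$ indices $t$ have $|\Gamma_t|_*>h$. Averaging over $t$, we find a fixed $t\in\{1,\dots,m\}$ with

$$\Pr(|\Gamma_t|_*>h)\le0.24+0.25=0.49.$$

Given $(M_{t-1},M_t)$, the vectors $Z_t$ and $Z_t'$ are independent. Choosing the best value of $Z_t'$ for each pair of nodes gives a function $f$ such that

$$\Pr\big(|Z_t-f(M_{t-1},M_t)|_*>h\big)\le0.49.\tag{19}$$

We define $f$ arbitrarily on pairs of probability zero.

Similarly, $Y-\sum_{j>t}Z_j$ is independent of $X_t$ given $M_t$, and subtracting it from $X_t$ gives $X_m-Y$. Choosing its best value for each node gives a function $g$ such that

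$$\Pr\big(|X_t-g(M_t)|_*>\omega\big)\le0.01.\tag{20}$$

**Step 3: counting nodes.** With probability at least $1/2$, neither of the events in Equations 19 and 20 occurs. In that case, $|X_{t-1}-g(M_t)|_*\le\omega+|Z_t|_*\le2\Lambda$. A union bound over the values $\mu$ of $M_t$ gives

$$\frac12\le\sum_\mu\Pr\big(|X_{t-1}-g(\mu)|_*\le2\Lambda\ \text{ and }\ |Z_t-f(M_{t-1},\mu)|_*\le h\big).$$

Fix $\mu$. To bound the first event, condition on $Z_1,\dots,Z_{t-1}$ and apply Lemma 5 to $Z_0$ with radius $2\Lambda/m$. Its probability is at most $(56/m)^d$.

The vector $Z_t$ is independent of $(X_{t-1},M_{t-1})$. Given this pair, Lemma 5 bounds the probability of the second event by $(28h/\Lambda)^d$. Therefore

$$\frac12\le N\left(\frac{43904\,\omega}{\Lambda m^{3/2}}\right)^d\le0.44^d,$$

which is a contradiction. □

*Proof of Proposition 4.* Set

$$m=\lfloor H\rfloor,\qquad r=10^{-9}\min\{1/n,\ \Lambda,\ \Lambda H^{3/2}N^{-1/d}\},\qquad\omega=8r.$$

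Since $H\ge2$, we have $m\ge2$ and $m\ge H/2$. Thus $\omega$ satisfies the hypothesis of Lemma 6. Choose $\delta$ small enough to satisfy its other hypothesis.

**The observer.** At each state we list some pairs $(a,s')$ and give each an *increment* $z\in\mathbb R^n$. Under type $\theta$, the observer assigns the listed pairs probabilities proportional to $e^{z(\theta)}$, and assigns probability zero to other pairs.

In every list below, the multiset of increments is invariant under permutations of coordinates. The normalizing constant is therefore independent of $\theta$. With $b_0=u$, the belief is always $[e^X]$, where $X$ is the sum of the increments so far.

**The domain.** The action set is $A=\mathcal Z\times\{0,1\}^n$. There is one initial state, followed by three phases with disjoint sets of states. In the first two phases, actions have no effect, and every action is listed with each successor described.

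1. *Spreading.* The initial state leads to $(1,z)$ with increment $z$, for a uniformly random $z\in\mathcal Z$. Call this draw $Z_0$. At $(j,z)$ with $j<m$, we list every successor $(j+1,z')$ with increment $z'$, but the true transition always has $z'=z$. The state $(m,z)$ leads to a hub $o_0$ with increment 0.
2. *Perturbation.* For $t=1,\dots,m$, the hub $o_{t-1}$ leads to a state $\langle t,z\rangle$ with increment $z$, for a uniformly random $z\in\mathcal Z$. Call this draw $Z_t$. That state leads to the hub $o_t$ with increment 0.
3. *Steering.* From $o_m$, the domain follows a fixed chain of $2m+1$ transitions. In the first $2m$, the action $(z,k)$ has increment $-\Lambda k$. In the last, it has increment $-z$. The final state is absorbing, with increment 0.

Every feasible transition is listed, so the OAMDP is positive. Its largest log-likelihood ratio is $\Lambda$. Steering begins at time $t_0=3m+1$, when $X$ equals the vector $X_m$ of Lemma 6. It ends at time $t_1=5m+2\le6H$.

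**The reward.** Let

$$R(s,a,b)=L\max\{0,\ r-\mathrm{TV}(b,u)\}.$$

This reward takes values in $[0,Lr]$ and is $L$-Lipschitz for $\mathrm{TV}$.

Suppose it is positive at $b=[e^X]$. Then $|nb(i)-1|\le nr\le1/2$, so $|\ln(nb(i))|\le2|nb(i)-1|$ for all $i$. The vectors $X$ and $\ln(nb)$ differ by a constant vector. Hence

$$|X|_*\le\frac2n\sum_i|\ln(nb(i))|\le8\,\mathrm{TV}(b,u)\le\omega.\tag{21}$$

**An unrestricted policy.** Rewards before time $t_0$ are the same under all policies. The vector $X_m$ lies in $\delta\mathbb Z^n\cap[0,2m\Lambda)^n$, so a policy that remembers it can cancel it exactly during steering. That policy earns $Lr$ at every time from $t_1$ on, and nonnegative rewards in between.

**A controller with $N$ nodes.** At times $t_0\le t<t_1$, the vector $X$ lies in $X_m+\Lambda\mathbb Z^n$, whatever actions are taken. Condition on $X_{m-1}$ and apply Lemma 5 to $Z_m$. By Equation 21, the reward at such a time is positive with probability at most $(28\omega/\Lambda)^d\le2.24\cdot10^{-7}$.

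Let $M_t$ be the controller's node at the hub $o_t$. Let $Y$ be minus the sum of the increments during steering. The hubs and steering states are visited at fixed times and carry no information about earlier draws, so these variables satisfy the hypotheses of Lemma 6. From time $t_1$ on, $X=X_m-Y$. By Lemma 6 and Equation 21, the expected reward at each such time is at most $0.99\,Lr$.

**The loss.** Since $\gamma^H=(1-1/H)^H\ge1/4$, we have $\gamma^{t_1}\ge4^{-6}$. The controller's loss is therefore at least

$$LrH\Big(\frac{4^{-6}}{100}-2.24\cdot10^{-7}\Big)\ge2\cdot10^{-6}\,LrH.$$

This proves Equation 13 with $c=2\cdot10^{-15}$. □
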